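# The Noise Threshold for Recovering Covariance Eigenvector Supports in Unknown Colored Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** Schizas and Giannakis showed that part of the support of sparse signal eigenvectors can be identified in colored noise of unknown covariance, provided the spectral radius of the noise covariance is below an unquantified constant. Their result concerns block diagonal signal covariances and a global minimizer of a nonconvex cost. This paper determines the exact noise threshold for recovering all blocks. It equals $\kappa$, the smallest spectral norm of a cross-covariance obtained by splitting one block in two. Let $p$ be the dimension and $\bar r$ the largest rank of a block. For fixed $\bar r$, a deterministic polynomial-time algorithm succeeds at every noise level below $\kappa$. For $\bar r=O(\log p)$, a randomized polynomial-time algorithm reaches any fixed fraction of $\kappa$. For arbitrary $\bar r$, a deterministic polynomial-time algorithm reaches $\kappa/(7\sqrt{\log 4\bar r})$. None of these noise levels deteriorates with the size or the number of the blocks, and no eigenvalue gap is needed. Some dependence on the rank is unavoidable, since no polynomial-time algorithm reaches a fixed fraction of $\kappa$ for all ranks unless NP = RP. The guarantees extend to training sets whose size is logarithmic in $p$ and quadratic in the block size.

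**Index Terms.** Sparse PCA, colored noise, support recovery, block diagonal covariance, denoising.

## I. Introduction

A linear compression scheme learned from training data is only as good as its estimate of the signal eigenvectors. When the data are corrupted by colored noise, principal component analysis (PCA) is biased, and more data do not remove the bias. Sparsity offers a remedy. If the signal entries fall into mutually uncorrelated groups, each eigenvector can be chosen to live on one group. Knowing the groups then allows the encoder to discard all noise correlations between them.

This approach was put forward by Schizas and Giannakis [1]. Their Proposition 1 assumes groups of equal size and a noise covariance with spectral radius below some $\Delta(\Sigma_s)>0$, where $\Sigma_s$ is the signal covariance. It asserts that a suitably tuned $\ell_1$-regularized reconstruction cost has a global minimizer each of whose compression vectors is concentrated on the support of a signal eigenvector. The proof identifies these supports with the groups. The constant $\Delta(\Sigma_s)$ is not quantified, and only a subset of a support need be found. The accompanying algorithms are guaranteed to reach a stationary point rather than a global minimizer.

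Much of the sparse PCA literature assumes white noise [2]–[4]. General covariances are treated in [5], [6], which recover the union of the supports of the principal eigenvectors, and recently in [7], which estimates a sparse leading eigenvector. Their recovery guarantees require sparse principal eigenvectors of the *observed* covariance, a property that colored noise destroys. Adversarial perturbations of a single spike are studied in [8], [9], where the goal is an estimate well correlated with the spike.

Closer to the present problem is the detection of diagonal blocks. The standard method thresholds the covariance entries and takes connected components [10]–[12]. It is suited to entrywise errors, and it can fail when the spectral radius of the noise is inversely proportional to the group size (Remark 2). Sparse singular vectors are used for block detection in [13]. Optimal variable clustering is developed in [14] for groups that are noisy copies of one latent variable. To my knowledge, none of these works gives the threshold for noise constrained only in spectral radius, or an efficient method that approaches it.

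The present paper supplies both, using estimators different from that of [1]. The threshold itself follows from a short argument (Proposition 1). The main results are two algorithms. The first grows a group from a seed and reaches the threshold at a cost that is exponential only in the rank of the group (Proposition 2). The second runs in polynomial time for all ranks and loses a factor $7\sqrt{\log 4\bar r}$ (Proposition 3). Proposition 4 shows that the ranks of order $\log p$ allowed by the first algorithm cannot be replaced by arbitrary powers of $\log p$, under a standard complexity assumption.

Section II states the problem, and Section III presents the algorithms. Section IV gives their properties, first for ensemble covariances and then for finite training sets. Section V concludes. All proofs are in the Appendix.

## II. Preliminaries and Problem Formulation

Let $x_t=s_t+w_t\in\mathbb R^p$, $t=1,\dots,n$, with $p\ge2$. The covariances $\Sigma_s$ and $\Sigma_w$ of signal and noise are unknown. The following is assumed.

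**(a1)** *The pairs $(s_t,w_t)$ are i.i.d. and zero-mean, and $s_t$ is independent of $w_t$. Hence $\Sigma_x=\Sigma_s+\Sigma_w$.*

**(a2)** *A number $\nu>0$ is given such that the largest eigenvalue of $\Sigma_w$ satisfies $d_{\max}(\Sigma_w)\le\nu$.*

Some side information such as (a2) is necessary, since $\Sigma_x$ can always be explained as noiseless signal. Remark 3 replaces $\nu$ by the number of groups.

The norm $\|\cdot\|$ is Euclidean for vectors and spectral for matrices, and logarithms are natural. The submatrix of $M$ with rows in $A$ and columns in $B$ is $M[A,B]$, and a colon stands for all indices. The restriction of a vector $z$ to $A$ is $z(A)$. Total variation distance is denoted by $\mathrm{TV}$. Operation counts are in real arithmetic, with cubic cost for a singular value decomposition.

The *groups* $\mathcal G_1,\dots,\mathcal G_K$ are the connected components of the graph that joins $i\ne j$ when $\Sigma_s(i,j)\ne0$. They form the finest partition for which $\Sigma_s$ is block diagonal, and their sizes may differ. An entry that carries no signal is a group by itself. Let $r_k$ be the rank of $\Sigma_s[\mathcal G_k,\mathcal G_k]$, and let $\bar r:=\max_k r_k$. Define the *cohesion* of a group, and of $\Sigma_s$, by

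$$
\kappa_k:=\min_{\emptyset\ne A\subsetneq\mathcal G_k}\big\|\Sigma_s[\mathcal G_k\setminus A,\,A]\big\|,\qquad \kappa:=\min_k\kappa_k, \tag{1}
$$

with $\kappa_k=\infty$ when $|\mathcal G_k|=1$. By connectivity, $\kappa>0$.

The goal is to recover the groups. When an eigenvector has no zero entry inside its group, as is taken to be the case in the proof in [1], that group is its support. Additional zeros inside a group are not considered here.

## III. Group Recovery Algorithms

Both algorithms take a tolerance $\epsilon>0$ and an upper bound $G$ on the group sizes. They access the data through $p\times|A|$ matrices $R_A$ that approximate $\Sigma_s[:,A]$. When $\Sigma_x$ is available, the *ensemble inputs* are

$$
R_A=\big(\Sigma_x-\tfrac\nu2I\big)[:,A],\qquad \epsilon=\nu/2,\qquad G=p. \tag{2}
$$

Inputs formed from training data are given in Section IV-C.

Let $c_A$ be the norm of the submatrix of $R_A$ formed by the rows outside $A$, with $c_A=0$ if there are no such rows. Let $y_A$ be a leading unit right singular vector of that submatrix. Let $z_A$ be $R_Ay_A$ with its entries in $A$ set to zero. Thus $\|z_A\|=c_A$, and $z_A$ shows where the strongest correlation of $A$ with the remaining entries is located.

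### A. Growing a group from a seed

Write $\hat a_j:=R_{\{j\}}$ and $\mathcal N:=\{j:c_{\{j\}}>\epsilon\}$. Let $\Pi_S$ be the orthogonal projector onto the span of the left singular vectors of $R_S$ whose singular values are at least $4\epsilon$.

**Algorithm 1** (one trial from the seed $j_0$). Set $S=\{j_0\}$ and repeat the following steps.

1. If $|S|>G$, declare failure. Otherwise, if $c_S\le\epsilon$, return $S$.
2. If some $j\in\mathcal N\setminus S$ satisfies $\|\Pi_S\hat a_j\|^2\ge\frac12\|\hat a_j\|^2$, add it to $S$.
3. If no such $j$ exists, draw $j\notin S$ with probability $z_S(j)^2/c_S^2$ and add it to $S$.

A trial costs $O(p^4)$ operations. Step 3 is a guess, in the spirit of Karger's random contraction [15], while Step 2 never leaves the group. The key fact is that the number of guesses is proportional to the rank of the group, whatever its size. It is proved with a resolvent-trace potential of the kind used in [16].

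### B. Merging clusters by random walks

The second algorithm makes no guesses. It maintains a partition of the indices into *clusters*. For $\theta>0$, define a transition matrix on the clusters by

$$
Q_\theta(A,B):=\begin{cases}\|z_A(B)\|^2/c_A^2,& c_A\ge\theta,\\ \mathbb 1\{A=B\},& c_A<\theta.\end{cases} \tag{3}
$$

Two distinct clusters $A,B$ are *linked with score* $\theta/\sqrt t$ if

$$
\mathrm{TV}\big(Q_\theta^{\,t}(A,\cdot),\,Q_\theta^{\,t-1}(B,\cdot)\big)\le\tfrac34. \tag{4}
$$

Here $\theta$ ranges over the positive values of $c_{A'}$ for the current clusters $A'$, and $1\le t\le\lceil8\log4p\rceil+1$.

**Algorithm 2.** Start from singleton clusters. While some link has score at least $3\epsilon$, merge a pair with the highest score. Return the final clusters.

The cost is $O(p^5\log p)$. Agglomeration by comparing random walks appears in [17]. The analysis here uses the entropy-increment method of [18], [19], combined with a bound on the entropy in terms of the rank.

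## IV. Recovery Properties

### A. The noise threshold

The first result, proved in Appendix A, shows that for recovery of all groups the constant $\Delta(\Sigma_s)$ is exactly $\kappa$.

**Proposition 1.**

*(i) Under (a2) with $\nu<\kappa$, a set $A$ is a union of groups if and only if $\|\Sigma_x[A^c,A]\|\le\nu/2$. Hence $\Sigma_x$ and $\nu$ determine the groups.*

*(ii) For every $\Sigma_s$ with $\kappa<\infty$ there are a covariance $\Sigma_s'$ with different groups, and noise covariances $\Sigma_w,\Sigma_w'$ of spectral radius at most $\kappa$, such that $\Sigma_s+\Sigma_w=\Sigma_s'+\Sigma_w'$.*

*(iii) For all $K\ge2$, $G\ge4$ and $\kappa>0$, there is a pair as in (ii) in which both signal covariances have $K$ groups of size $G$ and cohesion $\kappa$.*

With Gaussian signal and noise, the two models in (ii) or (iii) generate identically distributed data. By (iii), knowing $K$, $G$ and $\kappa$ does not raise the worst-case threshold.

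### B. Efficient support recovery

The test in Proposition 1(i) involves exponentially many sets. The next two results, proved in Appendices B and C, avoid this search. Set $C_0:=6464$; no attempt was made to optimize this constant.

**Proposition 2.** *Assume (a2) with $\nu<\kappa$, and use the inputs (2). A trial of Algorithm 1 from $j_0\in\mathcal G_k$ either fails or returns a union of groups containing $j_0$. It returns exactly $\mathcal G_k$ with probability at least $(1-\nu/\kappa)^{C_0r_k}$. Consequently:*

*(i) Running $\lceil(1-\nu/\kappa)^{-C_0\bar r}\log(p/\alpha)\rceil$ trials from each seed, and keeping the smallest set returned for that seed, recovers all groups with probability at least $1-\alpha$.*

*(ii) Trying all choices in Step 3, up to $C_0\bar r$ times per trial, recovers all groups deterministically in $p^{C_0\bar r+O(1)}$ operations.*

For bounded ranks, the threshold is therefore attained in polynomial time with no slack. For $\bar r=O(\log p)$, every fixed fraction of it is attained in polynomial time. Bounds on $\bar r$ and $\nu/\kappa$ are needed only to decide when to stop.

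**Proposition 3.** *Assume (a2), and use the inputs (2). Every cluster returned by Algorithm 2 is contained in a group. Moreover, every group of size at least two with*

$$
\nu\le\frac{\kappa_k}{7\sqrt{\log4r_k}} \tag{5}
$$

*is returned exactly, regardless of the other groups.*

**Remark 1.** The first assertion of Proposition 3 gives subsets of the supports, as in [1], but it needs no small-noise condition. Condition (5) upgrades the subset to the entire group.

**Remark 2.** Consider two groups of size $G=2h$, with $h\ge2$. Split each into halves, with covariance entries equal to $1$ within a half and $1/h$ between its two halves. Each block has rank two and cohesion one. Take $i,j$ in different groups and $\Sigma_w=(2/h)(e_i+e_j)(e_i+e_j)^T$, where $e_i$ is the $i$th canonical vector. This noise has spectral radius $8/G$. Any entrywise threshold that keeps a group connected also joins $i$ to $j$, so connected components fail for every threshold. On the same signal, Algorithm 1 tolerates all noise of spectral radius below $1$, and Algorithm 2 tolerates $0.099$, for every $G$.

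**Remark 3.** With the inputs (2), the order of merges in Algorithm 2 does not depend on $\nu$. If $K$ is known, one may ignore $\epsilon$ and merge the highest-scoring pair until $K$ clusters remain. By Proposition 3, this recovers all groups whenever $d_{\max}(\Sigma_w)\le\kappa/(7\sqrt{\log4\bar r})$.

The following result, proved in Appendix D, shows that the ranks cannot be removed from these guarantees.

**Proposition 4.** *Fix $\gamma\in(0,1)$. Consider randomized polynomial-time algorithms that take rational $\Sigma_x$ and $\nu$, and must return the groups with probability at least $2/3$ whenever $d_{\max}(\Sigma_w)\le\nu\le\gamma\kappa$.*

*(i) No such algorithm exists unless NP = RP, even for two groups of equal size.*

*(ii) There is $b=b(\gamma)$ such that no such algorithm exists for the instances with $\bar r\le(\log p)^b$, unless 3-SAT on $N$ variables can be solved in randomized time $2^{O(\sqrt N)}$.*

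### C. Finite training sets and the oracle property

Let $\hat\Sigma_x:=n^{-1}\sum_tx_tx_t^T$. Fix $\eta\in(0,1]$ and a bound $G$ on the group sizes, and put $m:=G+\lceil G^2/\eta^2\rceil$. Form $R_A$ from $(\hat\Sigma_x-\frac\nu2I)[:,A]$ by keeping the rows in $A$ and the $m$ other rows of largest norm. Set all remaining rows to zero, and take $\epsilon=(1+\eta)^2\nu/2$. The next two statements are proved in Appendix E.

**Proposition 5.** *Assume (a1), (a2), and $E\exp(v^Tx_t)\le\exp(\sigma^2\|v\|^2/2)$ for all $v$. Put $\zeta:=\sigma^2/(\eta\nu)$. There is an absolute constant $C$ such that, if*

$$
n\ge C\max(\zeta,\zeta^2)\Big(\frac{G^2}{\eta^2}\log p+\log\frac2\alpha\Big), \tag{6}
$$

*the following hold on an event of probability at least $1-\alpha$. The conclusions of Proposition 3 hold with $\nu$ replaced by $(1+\eta)^2\nu$. If $(1+\eta)^3\nu<\kappa$, so do those of Proposition 2.*

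Since $\eta$ is arbitrary, every noise level below $\kappa$ is covered, also when $n\ll p$.

To obtain a compression scheme, zero the entries of $\hat\Sigma_x$ between different recovered groups, and compute the eigenvectors group by group. Let $\hat u_1,\hat u_2,\dots$ be these eigenvectors, ordered by decreasing eigenvalue. The compression matrix has rows $\hat u_1^T,\dots,\hat u_q^T$, and its transpose is used for reconstruction. Let $d_{s,1}\ge\dots\ge d_{s,p}$ be the eigenvalues of $\Sigma_s$, with unit eigenvectors $u_{s,\rho}$.

**Corollary 1.** *On the event of Proposition 5, suppose that all groups are recovered. The compression matrix then equals that of an oracle who knows the groups. Its rows are orthonormal, and each is exactly zero outside one group. If $g_\rho:=\min_{i\ne\rho}|d_{s,i}-d_{s,\rho}|>2\epsilon$, then $\hat u_\rho$ and $u_{s,\rho}$ are supported in the same group, and*

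$$
\sin\angle(\hat u_\rho,u_{s,\rho})\le\frac{\epsilon}{g_\rho-\epsilon}.
$$

The eigenvalue gap serves only to match the estimates with the principal eigenvectors. Such a match is not guaranteed in [1, Remark 2].

## V. Concluding Remarks

The groups that support the eigenvectors of a block diagonal signal covariance can be identified in unknown colored noise up to the level $\kappa$, and no further. This level is reached in polynomial time for bounded ranks, and approached arbitrarily closely for logarithmic ranks. For general ranks, the factor lost by polynomial-time methods is at most $7\sqrt{\log4\bar r}$, and it is unbounded unless NP = RP. Its exact growth remains open, as does the optimal dependence of (6) on $G$. The results are theoretical, and the constant $C_0$ is too large for Proposition 2 to serve as a practical running-time estimate.

## Appendix

The proofs of Propositions 2 and 3 use only $\nu=2\epsilon$ and the following properties of the inputs.

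**(c1)** If $A$ is contained in a group, then $\|R_A-\Sigma_s[:,A]\|\le\epsilon$.

**(c2)** If $|A|\le G$ and $c_A\le\epsilon$, then $A$ is a union of groups.

Property (c2) is needed only for Proposition 2. For the inputs (2), property (c1) holds because $\|\Sigma_w-\frac\nu2I\|\le\nu/2$. Property (c2) follows from Proposition 1(i) when $\nu<\kappa$.

For nonempty $A\subseteq\mathcal G_k$, the matrix $\Sigma_s[:,A]$ vanishes outside the rows $\mathcal G_k$. Hence (c1) gives

$$
\|z_A(\mathcal G_k^c)\|\le\epsilon,\qquad c_{\mathcal G_k}\le\epsilon,\qquad c_A\ge\kappa_k-\epsilon\ \text{ if }A\ne\mathcal G_k. \tag{7}
$$

### A. Proof of Proposition 1

(i) The block $\Sigma_w[A^c,A]$ is a submatrix of $\Sigma_w-\frac\nu2I$, so its norm is at most $\nu/2$. If $A$ is a union of groups, then $\Sigma_s[A^c,A]=0$. Otherwise $A$ splits some $\mathcal G_k$, and $\Sigma_s[A^c,A]$ contains $\Sigma_s[\mathcal G_k\setminus A,\mathcal G_k\cap A]$. In that case $\|\Sigma_x[A^c,A]\|\ge\kappa-\nu/2>\nu/2$.

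(ii) Let $A$ attain the minimum $\kappa$ in (1). Obtain $\Sigma_s'$ from $\Sigma_s$ by zeroing the blocks $[A^c,A]$ and $[A,A^c]$. Then $\Sigma_s'\succeq0$, its groups are different, and $D:=\Sigma_s-\Sigma_s'$ has norm $\kappa$. Split $D=D_+-D_-$ into its positive and negative parts, and take $\Sigma_w=D_-$ and $\Sigma_w'=D_+$.

(iii) Take the cycle on $\mathbb Z_{KG}$. Delete the edges $\{kG,kG+1\}$, $0\le k<K$, to obtain a graph with adjacency matrix $H$. Delete instead the edges $\{kG+2,kG+3\}$ to obtain $H'$. Put $\Sigma_s=\kappa(2I+H)$ and $\Sigma_s'=\kappa(2I+H')$.

Both matrices are positive semidefinite, and their groups are $K$ paths on $G$ vertices. Every split of a path cuts an edge, and some split cuts exactly one, so both cohesions equal $\kappa$. Indices $0$ and $1$ share a group only in $\Sigma_s'$. The $2K$ deleted edges are disjoint, so $\|\Sigma_s-\Sigma_s'\|=\kappa$. Choose the noise as in (ii). ∎

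### B. Proof of Proposition 2

By (c2), any returned set is a union of groups, and it contains $j_0$. Write $\mathcal G=\mathcal G_k$. By (7) and $\kappa>2\epsilon$, a trial with $S\subseteq\mathcal G$ stops if and only if $S=\mathcal G$. For the same reason, $\mathcal N$ consists of the indices whose group is not a singleton.

Put $a_j:=\Sigma_se_j$. For $j\in\mathcal N$, definition (1) gives $\|a_j\|\ge\kappa>2\epsilon$. By (c1),

$$
\angle(\hat a_j,a_j)<30^\circ. \tag{8}
$$

In what follows $S\subsetneq\mathcal G$, and $V$ is the range of $\Pi_S$. The angle between a vector and the zero subspace is taken to be $90^\circ$.

*Step 2 stays in $\mathcal G$.* A unit vector $v\in V$ has the form $R_Sf$ with $\|f\|\le1/(4\epsilon)$. The vector $\Sigma_s[:,S]f$ is supported in $\mathcal G$, and by (c1) it lies within distance $1/4$ of $v$. Since $1/4<\sin15^\circ$, the vector $v$ makes an angle below $15^\circ$ with the coordinate subspace of $\mathcal G$.

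For $j\in\mathcal N\setminus\mathcal G$, the vector $a_j$ is orthogonal to that subspace. Thus $\angle(a_j,V)>75^\circ$, and (8) gives $\angle(\hat a_j,V)>45^\circ$. Such a $j$ fails the test in Step 2.

*Step 3 stays in $\mathcal G$ with positive probability.* By (7), the probability of drawing $j\in\mathcal G$ is at least

$$
1-\frac{\epsilon^2}{(\kappa-\epsilon)^2}=\frac{\kappa(\kappa-2\epsilon)}{(\kappa-\epsilon)^2}\ge1-\frac{2\epsilon}{\kappa}. \tag{9}
$$

*Few draws are needed.* Put $\lambda:=400\epsilon^2$, $H:=\sum_{i\in S}a_ia_i^T$, and

$$
\Phi(S):=\operatorname{tr}\big[H(H+\lambda I)^{-1}\big]=p-\lambda\operatorname{tr}(H+\lambda I)^{-1}.
$$

For $S\subseteq\mathcal G$ the rank of $H$ is at most $r_k$, so $0\le\Phi(S)\le r_k$. Also, $\Phi$ does not decrease when an index is added.

Suppose Step 3 draws $j\in\mathcal G$, and write $a=a_j$. This index lies in $\mathcal N$ and failed the test in Step 2. Hence $\angle(\hat a_j,V)>45^\circ$, and (8) gives $\angle(a,V)>15^\circ$.

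Let $w$ be the unit vector along $(I-\Pi_S)a$. Then $w^Ta\ge\|a\|/4$. Since $w\perp V$, we have $\|R_S^Tw\|\le4\epsilon$, and (c1) yields

$$
w^THw=\|\Sigma_s[:,S]^Tw\|^2\le25\epsilon^2.
$$

Let $f:=(H+\lambda I)^{-1}a$. The inequality $h/(h+\lambda)^2\le1/(4\lambda)$ for $h\ge0$ gives $f^THf\le\|a\|^2/(4\lambda)$. Therefore

$$
\frac{\|a\|}4\le w^THf+\lambda w^Tf\le5\epsilon\,\frac{\|a\|}{2\sqrt\lambda}+\lambda\|f\|=\frac{\|a\|}8+\lambda\|f\|.
$$

Thus $\lambda\|f\|\ge\|a\|/8$. Put $\xi:=\|a\|^2/\lambda>1/100$, and note that $a^Tf\le\xi$. The Sherman–Morrison formula gives

$$
\Phi(S\cup\{j\})-\Phi(S)=\frac{\lambda\|f\|^2}{1+a^Tf}\ge\frac1{64}\,\frac{\xi}{1+\xi}\ge\frac1{6464}.
$$

A trial that remains in $\mathcal G$ therefore makes at most $C_0r_k$ draws, and it ends by returning $\mathcal G$. Applying (9) conditionally at each draw gives the stated success probability.

Part (i) follows by a union bound over the seeds. For (ii), some sequence of at most $C_0r_k$ choices remains in $\mathcal G$. Hence $\mathcal G$ is the smallest set returned from $j_0$. ∎

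### C. Proof of Proposition 3

The following lemma is a finite-state form of the entropy argument in [18], [19].

**Lemma 1.** *Let $P$ be a stochastic matrix on a finite set, with zero diagonal and $\sum_B\max_AP(A,B)\le\Lambda$. For every integer $T\ge1$ there are states $A\ne B$ and $t\in\{2,\dots,T+1\}$ such that*

$$
\mathrm{TV}\big(P^t(A,\cdot),P^{t-1}(B,\cdot)\big)\le\sqrt{\frac{\log\Lambda}{2T}}.
$$

*Proof.* Let $(X_t)$ be a stationary chain with transition matrix $P$, and let $I_t:=I(X_0;X_t)$ be the mutual information. Let $\mu$ be the probability vector proportional to $\max_AP(A,\cdot)$. Then $P(A,\cdot)\le\Lambda\mu$ for all $A$, so

$$
I_1\le E\,\mathrm{KL}\big(P(X_0,\cdot)\,\|\,\mu\big)\le\log\Lambda.
$$

For $t\ge2$, stationarity and the Markov property give

$$
I_{t-1}-I_t=I(X_1;X_t\mid X_0)=E\,\mathrm{KL}\big(P^{t-1}(X_1,\cdot)\,\|\,P^t(X_0,\cdot)\big).
$$

The sum over $t=2,\dots,T+1$ is at most $\log\Lambda$. For some $t$, some pair $(X_0,X_1)=(A,B)$ of positive probability thus has divergence at most $(\log\Lambda)/T$. The zero diagonal forces $A\ne B$, and Pinsker's inequality finishes the proof. ∎

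*No merge joins different groups.* Assume inductively that every cluster is contained in a group. By (3) and (7), one step of $Q_\theta$ leaves the current group with probability at most $\delta:=\epsilon^2/\theta^2$.

If $A$ and $B$ lie in different groups, consider the event of ending in the group of $A$. It shows that the distance in (4) is at least $1-(2t-1)\delta$. A link then requires $2t\delta>1/4$, so its score is below $\sqrt8\,\epsilon<3\epsilon$. Such a pair is never merged.

*A group satisfying (5) cannot remain split.* Suppose $\mathcal G=\mathcal G_k$ consists of at least two clusters. Put

$$
\ell:=\log4r_k,\qquad T:=\lceil8\ell\rceil,\qquad\theta:=\min_{A\subset\mathcal G}c_A,
$$

where the minimum is over the clusters in $\mathcal G$. Since $\ell\ge\log4>4/3$, we have $T+1\le9.5\,\ell$. By (5) and (7),

$$
\theta\ge(14\sqrt\ell-1)\epsilon\ge13\sqrt\ell\,\epsilon\ge4\epsilon\sqrt{T+1}. \tag{10}
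$$

For each cluster $A\subset\mathcal G$, let $v_A:=\Sigma_s[:,A]y_A$. Let $z_A^\circ$ be $v_A$ with its entries in $A$ set to zero. By (c1), $\|z_A-z_A^\circ\|\le\epsilon<\theta\le\|z_A\|$, so $z_A^\circ\ne0$. Define

$$
P(A,B):=\|z_A^\circ(B)\|^2/\|z_A^\circ\|^2.
$$

This is a stochastic matrix on the clusters in $\mathcal G$, with zero diagonal.

We first bound $\Lambda$ by the rank. Let $\Pi$ be the orthogonal projector onto the range of $\Sigma_s[:,\mathcal G]$, and put $\tau(B):=\sum_{j\in B}\Pi(j,j)$. The values $\tau(B)$ sum to $r_k$. Since $\Pi v_A=v_A$, the Cauchy–Schwarz inequality gives $\|v_A(B)\|^2\le\tau(B)\|v_A\|^2$.

If $\tau(A)\le1/2$, it follows that $\|z_A^\circ\|^2\ge\|v_A\|^2/2$, and so $P(A,B)\le2\tau(B)$. At most $2r_k$ clusters have $\tau(A)>1/2$, and each of their rows in $P$ sums to one. Hence

$$
\sum_B\max_AP(A,B)\le2r_k+2r_k=4r_k.
$$

Lemma 1 now provides distinct clusters $A,B\subset\mathcal G$ and $t\le T+1$ with

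$$
\mathrm{TV}\big(P^t(A,\cdot),P^{t-1}(B,\cdot)\big)\le\tfrac14. \tag{11}
$$

We next transfer (11) to $Q_\theta$. With $\delta=\epsilon^2/\theta^2$, every cluster $A'\subset\mathcal G$ satisfies $\sin^2\angle(z_{A'},z_{A'}^\circ)\le\delta$. By the Cauchy–Schwarz inequality,

$$
\sum_{B'\subset\mathcal G}\sqrt{P(A',B')\,Q_\theta(A',B')}\ge\frac{|z_{A'}^Tz_{A'}^\circ|}{\|z_{A'}\|\,\|z_{A'}^\circ\|}\ge\sqrt{1-\delta}.
$$

Start both chains at the same cluster in $\mathcal G$, and sum over their paths one step at a time. The laws of the paths of length $t'$ then have Hellinger affinity at least $(1-\delta)^{t'/2}$.

Two laws with affinity $\beta$ are within total variation distance $\sqrt{1-\beta^2}$. The path laws, and hence the laws of their endpoints, are therefore within $\sqrt{t'\delta}$. By (10), this is at most $1/4$ for $t'\le T+1$.

Apply this bound from $A$ with $t'=t$, and from $B$ with $t'=t-1$. Together with (11), it gives (4). By (10), the score of this link is at least $4\epsilon$, so the algorithm cannot stop while $\mathcal G$ is split. ∎

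### D. Proof of Proposition 4

The construction uses long codes and bounded juntas, as in [20], and lists of local assignments, as in [21]. It must also exclude every unintended split, so that the resulting instance has large cohesion. Two published results are used.

- **Simon [22].** Suppose that at every input of a Boolean function at most $s\ge1$ single-coordinate flips change its value. Then the function depends on at most $s4^s$ coordinates.
- **Valiant and Vazirani [23].** A randomized polynomial-time map sends 3-CNF formulas on $N$ variables to 3-CNF formulas with the following properties. Unsatisfiable formulas remain unsatisfiable. Satisfiable formulas become uniquely satisfiable with probability $\Omega(1/N)$.

*Construction.* Fix an integer $L\ge1+2/\gamma$, and let $J:=L^24^{L^2}$. Let $\varphi$ be a 3-CNF formula. For each set $T$ of at most $4J$ variables, let $\Omega_T$ be the set of assignments to $T$ that satisfy all clauses contained in $T$. If some $\Omega_T$ is empty, $\varphi$ is unsatisfiable and is rejected. For $T\subset T'$, let $\pi:\Omega_{T'}\to\Omega_T$ denote restriction.

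Form a graph whose vertices are the pairs $(T,g)$ with $g:\Omega_T\to\{0,1\}$. It has two kinds of edges:

- an edge of weight $1$ between $(T,g)$ and $(T,g')$ if $g$ and $g'$ differ at exactly one point;
- an edge of weight $L$ between $(T,g)$ and $(T',g\circ\pi)$ for $T\subsetneq T'$.

The graph has polynomial size. Let $W$ be its weighted adjacency matrix, and let $\beta$ be the largest row sum of $W$. The instance is $\Sigma_x=(\beta+1)I+W$ with $\nu=2$.

Suppose that $\varphi$ has exactly one satisfying assignment $a^*$. Define $F^*(T,g):=g(a^*|_T)$.

**Lemma 2.** *If $\|W[A^c,A]\|<L$, then the indicator $F$ of $A$ is constant, $F^*$, or $1-F^*$.*

*Proof.* No edge of weight $L$ is cut, and every vertex meets fewer than $L^2$ cut edges. Write $F_T(g):=F(T,g)$. Then $F_T(g)=F_{T'}(g\circ\pi)$ for $T\subset T'$. By Simon's theorem, the set $D_T\subseteq\Omega_T$ of coordinates on which $F_T$ depends has at most $J$ elements. Two facts will be used.

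(f1) $D_T\subseteq\pi(D_{T'})$. Indeed, flipping $g$ at $a$ changes $g\circ\pi$ only on $\pi^{-1}(a)$.

(f2) If $\pi$ is injective on $D_{T'}$, then $D_T=\pi(D_{T'})$. Indeed, $g\circ\pi$ then takes arbitrary values on $D_{T'}$, and each of these values can be flipped separately.

We claim that $|D_T|\le1$ for all $T$. Suppose $D_T\ne\emptyset$. Choose $T_1\subseteq T$ with $|T_1|\le J-1$ on which the elements of $D_T$ have distinct restrictions. This can be done by adding one distinguishing variable at a time. By (f2), $|D_{T_1}|=|D_T|$.

While some set $E$ of at most three variables has $|D_{T_1\cup E}|>|D_{T_1}|$, replace $T_1$ by $T_1\cup E$. This happens at most $J-1$ times, so all sets considered have fewer than $4J$ variables. At termination, (f1) shows that restriction is a bijection from $D_{T_1\cup E}$ to $D_{T_1}$ for every $E$ with $|E|\le3$.

For $a\in D_{T_1}$, let $a^E$ be its unique preimage. For $i\in E$, restriction to $T_1\cup\{i\}$ is injective on $D_{T_1\cup E}$. By (f2), it sends $a^E$ to $a^{\{i\}}$. The assignment $\bar a(i):=a^{\{i\}}(i)$ therefore agrees with every $a^E$. Taking $E$ to be the variables of a clause shows that $\bar a$ satisfies $\varphi$. Thus every $a\in D_{T_1}$ is a restriction of $a^*$, and $|D_T|\le|D_{T_1}|\le1$.

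Fact (f2) now applies to all pairs $T\subset T'$, including $T=\emptyset$. Also, $F_T(0)=F_\emptyset(0)$ for every $T$, where $0$ is the zero function. If $D_\emptyset$ is empty, then every $D_T$ is empty and $F$ is constant. Otherwise the sets $D_T$ are singletons that are consistent under restriction. They define a satisfying assignment, which must be $a^*$. Hence $F_T(g)=g(a^*|_T)\oplus F_\emptyset(0)$. ∎

The edges cut by $F^*$ form a perfect matching with unit weights. Let $W_1$ be its adjacency matrix, and put

$$
\Sigma_w:=I+W_1,\qquad\Sigma_s:=\beta I+W-W_1.
$$

Both matrices are positive semidefinite, their sum is $\Sigma_x$, and $d_{\max}(\Sigma_w)=2$.

The two level sets of $F^*$ have equal size, and $\Sigma_s$ vanishes between them. If $A$ is a nonempty proper subset of one level set, Lemma 2 gives

$$
\|\Sigma_s[A^c,A]\|\ge\|W[A^c,A]\|-1\ge L-1.
$$

The level sets are therefore the groups, and $\gamma\kappa\ge\gamma(L-1)\ge2=\nu$.

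The groups determine $F^*$, because $F^*(\emptyset,0)=0$. They also determine $a^*(i)=F^*(\{i\},g)$, where $g(a):=a(i)$. Run the assumed algorithm for its polynomial time bound, read off an assignment, and check it against $\varphi$. This accepts uniquely satisfiable formulas with probability at least $2/3$, and it never accepts an unsatisfiable formula. Repeating the Valiant–Vazirani map proves (i).

For (ii), start from a formula on $N\ge2$ variables. The two reductions produce matrices of dimension at most $N^{b/2}$, for some $b=b(\gamma)$. Append $3^{\lceil\sqrt N\rceil}$ zero rows and columns. This adds singleton groups and leaves $\kappa$ unchanged. Now $\bar r\le N^{b/2}\le(\log p)^b$, and time polynomial in $p$ is $2^{O(\sqrt N)}$. ∎

### E. Proofs of Proposition 5 and Corollary 1

We use the standard covariance bound [24, Sec. 4.7]. For a fixed set $I$ of $d$ indices, with probability at least $1-2e^{-u}$,

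$$
\|(\hat\Sigma_x-\Sigma_x)[I,I]\|\le C'\sigma^2\Big(\sqrt{\frac{d+u}n}+\frac{d+u}n\Big),
$$

where $C'$ is absolute. Take $d=\min(p,m+2G)\le5G^2/\eta^2$, and apply a union bound over at most $p^d$ sets. Under (6), with probability at least $1-\alpha$, all these norms are at most $\eta\nu/2$.

Put $M:=\hat\Sigma_x-\frac\nu2I$, $Z:=M-\Sigma_s$, and $\epsilon_0:=(1+\eta)\nu/2$, so that $\epsilon=(1+\eta)\epsilon_0$. On the event above,

$$
\|Z[I,I]\|\le\epsilon_0\quad\text{whenever }|I|\le m+2G. \tag{12}
$$

It suffices to verify (c1) and (c2).

*Property (c1).* Let $A$ be contained in a group $\mathcal G$. Let $I$ consist of $\mathcal G$ and the retained rows. Both $R_A$ and $\Sigma_s[:,A]$ vanish outside $I$. On $I$, their difference is $Z[I,A]-D$, where $D$ contains the discarded rows of $M[\mathcal G,A]$ and is zero elsewhere.

If any row is discarded, then at least $m-G$ retained rows lie outside $\mathcal G$, where $M[:,A]=Z[:,A]$. By (12), their squared norms sum to at most $G\epsilon_0^2$. Every discarded row thus has squared norm at most $G\epsilon_0^2/(m-G)\le\eta^2\epsilon_0^2/G$. Hence $\|D\|_F\le\eta\epsilon_0$, and $\|R_A-\Sigma_s[:,A]\|\le(1+\eta)\epsilon_0=\epsilon$.

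*Property (c2).* Suppose $|A|\le G$ and $c_A\le\epsilon$, and suppose that $A$ splits a group $\mathcal G$. By (12), $\|M[\mathcal G\setminus A,A]\|\ge\kappa-\epsilon_0$.

The retained rows outside $A$ have spectral norm at most $\epsilon$, so their squared norms sum to at most $G\epsilon^2$. Every discarded row thus has squared norm at most $G\epsilon^2/m$. The discarded rows in $\mathcal G$ have Frobenius norm at most $\eta\epsilon$. It follows that

$$
\kappa\le\epsilon_0+(1+\eta)\epsilon\le(1+\eta)^3\nu.
$$

This is impossible when $(1+\eta)^3\nu<\kappa$. That condition also gives $2\epsilon<\kappa$, as required in Appendix B. Proposition 5 follows. ∎

For Corollary 1, the first two assertions hold by construction. Let $\tilde M$ be $M$ with its entries between groups set to zero. By (12), $\|\tilde M-\Sigma_s\|\le\epsilon$. Let $\hat d$ be the $\rho$th largest eigenvalue of $\tilde M$, whose eigenvector is $\hat u_\rho$.

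Weyl's inequality gives $|\hat d-d_{s,\rho}|\le\epsilon$. All other eigenvalues of $\Sigma_s$ are thus at distance at least $g_\rho-\epsilon$ from $\hat d$. Therefore

$$
(g_\rho-\epsilon)\sin\angle(\hat u_\rho,u_{s,\rho})\le\|(\Sigma_s-\hat dI)\hat u_\rho\|\le\epsilon.
$$

The sine is below one, so the two vectors are not orthogonal. The eigenvalue $d_{s,\rho}$ is simple, so $u_{s,\rho}$ is supported in one group. This must be the group that supports $\hat u_\rho$. ∎

## References

[1] I. D. Schizas and G. B. Giannakis, "Covariance eigenvector sparsity for compression and denoising," *IEEE Trans. Signal Process.*, 2012; arXiv:1201.3599.

[2] I. M. Johnstone and A. Y. Lu, "On consistency and sparsity for principal components analysis in high dimensions," *J. Amer. Statist. Assoc.*, 2009.

[3] A. A. Amini and M. J. Wainwright, "High-dimensional analysis of semidefinite relaxations for sparse principal components," *Ann. Statist.*, 2009.

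[4] Y. Deshpande and A. Montanari, "Sparse PCA via covariance thresholding," *J. Mach. Learn. Res.*, 2016.

[5] J. Lei and V. Q. Vu, "Sparsistency and agnostic inference in sparse PCA," *Ann. Statist.*, 2015.

[6] Q. Gu, Z. Wang, and H. Liu, "Sparse PCA with oracle property," *Proc. NIPS*, 2014.

[7] S. Kumar, P. Sarkar, K. Tian, and P. Zhang, "Combinatorial sparse PCA beyond the spiked identity model," arXiv:2603.02607, 2026.

[8] T. d'Orsi, P. K. Kothari, G. Novikov, and D. Steurer, "Sparse PCA: Algorithms, adversarial perturbations and certificates," *Proc. FOCS*, 2020.

[9] G. Novikov, "Sparse PCA beyond covariance thresholding," *Proc. COLT*, 2023.

[10] R. Mazumder and T. Hastie, "Exact covariance thresholding into connected components for large-scale graphical lasso," *J. Mach. Learn. Res.*, 2012.

[11] E. Devijver and M. Gallopin, "Block-diagonal covariance selection for high-dimensional Gaussian graphical models," *J. Amer. Statist. Assoc.*, 2018.

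[12] A. Del Pia, D. Zhou, and Y. Zhu, "Efficient sparse PCA via block-diagonalization," arXiv:2410.14092, 2024.

[13] J. O. Bauer, "High-dimensional block diagonal covariance structure detection using singular vectors," arXiv:2211.16155, 2022.

[14] F. Bunea, C. Giraud, X. Luo, M. Royer, and N. Verzelen, "Model assisted variable clustering: Minimax-optimal recovery and algorithms," *Ann. Statist.*, 2020.

[15] D. R. Karger, "Global min-cuts in RNC, and other ramifications of a simple min-cut algorithm," *Proc. SODA*, 1993.

[16] J. Batson, D. A. Spielman, and N. Srivastava, "Twice-Ramanujan sparsifiers," *SIAM J. Comput.*, 2012.

[17] P. Pons and M. Latapy, "Computing communities in large networks using random walks," *J. Graph Algorithms Appl.*, 2006.

[18] A. Erschler and A. Karlsson, "Homomorphisms to $\mathbb R$ constructed from random walks," *Ann. Inst. Fourier*, vol. 60, pp. 2095–2113, 2010.

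[19] I. Benjamini, H. Duminil-Copin, G. Kozma, and A. Yadin, "Disorder, entropy and harmonic functions," *Ann. Probab.*, vol. 43, pp. 2332–2373, 2015.

[20] P. Austrin, V. Guruswami, and J. Håstad, "$(2+\varepsilon)$-Sat is NP-hard," *SIAM J. Comput.*, 2017.

[21] L. Barto and M. Kozik, "Combinatorial gap theorem and reductions between promise CSPs," *Proc. SODA*, 2022.

[22] H.-U. Simon, "A tight $\Omega(\log\log n)$-bound on the time for parallel RAM's to compute nondegenerated Boolean functions," *Proc. FCT*, 1983.

[23] L. G. Valiant and V. V. Vazirani, "NP is as easy as detecting unique solutions," *Theoret. Comput. Sci.*, 1986.

[24] R. Vershynin, *High-Dimensional Probability*. Cambridge University Press, 2018.
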